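# A Phase Transition in the Number of Heterogeneous Sources Needed to Identify a Global Undirected Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several Gaussian sources share a conditional independence graph on $p$ variables, but each has its own parameters and measures only $s$ of the variables. We ask how many sources are needed to identify the graph, and whether their latent projections retain the relevant information. For random $d$-regular graphs with $d\ge6$ and generic parameters, both answers change abruptly at $s=\sqrt{dp}$. Below this size, the marginal distributions satisfy no equality constraints beyond those of their latent projections, and at least of order $p^{d/2}\log p$ random sources are needed. Above it, order $(p/s)\log p$ random sources are necessary and sufficient, while latent projections still need order $(p/s)^{d+1}\log p$. Above the threshold the sources need not overlap: disjoint sets of variables identify every edge, although each latent projection is a complete graph. The results concern population distributions and yield a consistent estimator.

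## 1. Introduction

An undirected graphical model records which variables remain dependent after conditioning on all the others. In many studies no single data set contains every variable. Each hospital, recording session or survey measures its own panel, in its own population. Learning the shared graph then requires knowing what such fragments can reveal.

Keret, Taeb and Shojaie (2026) give a general framework for this problem. They relate each source to the global graph through its latent projection, and estimate the class of graphs with the correct projections. They observe that the full marginal distributions might shrink this class, and leave that direction open. The issue is most serious for small panels, where paths through unmeasured variables typically connect all the measured ones. Three lines of earlier work bear on it.

The first combines partially observed sources. Graph quilting (Vinci, Dasarathy and Allen, 2019) assumes one covariance matrix for all sources. Among pairs that are never measured together, it generally recovers only a superset of the edges.

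The second treats hidden variables in a single source. Chandrasekaran, Parrilo and Willsky (2012) require few hidden variables. Anandkumar and Valluvan (2013) allow many and give efficient algorithms, under correlation decay and a girth condition. Anandkumar, Hassidim and Kelner (2013) reconstruct sparse random graphs from a sublinear number of nodes, using path lengths in place of covariances.

The third studies algebraic structure. Sullivant, Talaska and Draisma (2010) characterize the rank constraints of Gaussian graphical models. Curtis, Ingerman and Morrow (1998) recover critical planar resistor networks from their boundary, up to star–triangle moves. Neither says when all the constraints together determine a nonplanar graph.

### 1.1. Our contributions

We answer the identifiability question for almost all regular graphs of any fixed degree $d\ge6$.

(a) *Number of sources.* The number of random sources needed falls by a factor of at least order $p^{(d-1)/2}$ as the panel size crosses $\sqrt{dp}$. We find its exact order except in a constant-factor window of panel sizes (Theorem 2).

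(b) *No overlap is needed.* Above the threshold, panels that partition the variables identify the graph and the parameters of every source (Theorem 3).

(c) *When projections suffice.* Below the threshold, latent projections capture every equality constraint. For panels smaller by a constant factor, they describe the marginal models exactly (Theorem 4).

Several ideas in the proofs are borrowed. Comparing tangent spaces at a generic point comes from global rigidity (Connelly, 2005; Gortler, Theran and Thurston, 2019). Following a rank as random edges are added, and using projections to do so, have precedents in Lew, Nevo, Peled and Raz (2023) and Peled and Peleg (2024). Lemma 10 adapts the unique-neighbor argument for expander codes (Sipser and Spielman, 1996). Lemma 12 is an argument of Robertson and Seymour (1995).

### 1.2. Notations

Let $V=\{1,\dots,p\}$. We write $N[v]$ for the closed neighborhood of $v$, $N[A]=\bigcup_{v\in A}N[v]$, and $\partial A=N[A]\setminus A$. The space of complex symmetric matrices supported on the diagonal and the edges of $G$ is $\mathbb S(G)$. Its real positive definite members form $\mathbb S_+(G)$.

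Throughout, $d\ge6$ and $\varepsilon\in(0,1)$ are fixed, and $p\to\infty$ through even integers. Constants may depend on $d$ and $\varepsilon$. "W.h.p." means with probability tending to one.

## 2. Setup and Identifiability

### 2.1. Setup

Source $k\le K$ has a centered Gaussian distribution with precision matrix $\Omega^{(k)}\in\mathbb S_+(G^\star)$. It observes a *panel* $S_k\subseteq V$, and its other variables are *hidden*. Its observed covariance $\Sigma_k$ belongs to the marginal model $\mathcal M_{S_k}(G^\star)$, where
$$\mathcal M_S(G)=\{(\Omega^{-1})_{S,S}:\Omega\in\mathbb S_+(G)\}.$$
The latent projection $\pi_S(G)$ joins two vertices of $S$ when $G$ has a path between them with no internal vertex in $S$. Always $\mathcal M_S(G)\subseteq\mathcal M_S(\pi_S(G))$, and the right side is an ordinary graphical model on $S$.

**Definition 1 (Generic parameters).** A matrix in $\mathbb S_+(G)$ is *generic* if its diagonal and edge entries are algebraically independent over $\mathbb Q$.

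Lebesgue almost every matrix is generic. We assume nothing about the relation between sources, so their precision matrices may be equal or unrelated.

### 2.2. Identifiability

Every supergraph of $G^\star$ reproduces the marginals. The natural target is therefore the sparsest graph that does so.

**Definition 2 (Identification).** The panels *identify* $G^\star$ if, for all generic $\Omega^{(1)},\dots,\Omega^{(K)}$, the only graph $G$ on $V$ satisfying
$$|E(G)|\le|E(G^\star)|,\qquad \Sigma_k\in\mathcal M_{S_k}(G)\ \text{ for all }k$$
is $G^\star$. They *identify it by projections* if $G^\star$ is the only graph with at most $|E(G^\star)|$ edges and the projections $\pi_{S_k}(G^\star)$.

## 3. An estimator based on the full marginals

Let $\widehat\Sigma_k$ be the sample covariance of $n_k$ independent observations from source $k$. Put $\ell_k(\Sigma)=\operatorname{tr}(\Sigma^{-1}\widehat\Sigma_k)-\log\det(\Sigma^{-1}\widehat\Sigma_k)-|S_k|$, and define
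$$\widehat G\in\operatorname*{argmin}_G\ \sum_{k}n_k\inf_{\Sigma\in\mathcal M_{S_k}(G)}\ell_k(\Sigma)+\lambda|E(G)|.$$

**Proposition 1.** *Fix $G^\star$, generic parameters, and panels that identify $G^\star$. Suppose that $\dim\mathcal M_{S_k}(G^\star)=|E(G^\star)|+|S_k|$ for every $k$. If $\lambda\to\infty$ and $\lambda/\min_kn_k\to0$, then $\mathbb P(\widehat G=G^\star)\to1$.*

The proof is in Appendix A.6. Theorem 3 supplies both hypotheses on the panels.

## 4. Theoretical Guarantees

### 4.1. Setup and definitions

From now on, $G^\star$ is a uniformly random $d$-regular graph on $V$. *Random panels* are uniformly random $s$-subsets of $V$, independent of each other and of $G^\star$.

Let $K^\star(s)$ be the least number of random panels that identify $G^\star$ with probability at least $1/2$. Define $K^{\rm proj}(s)$ in the same way for identification by projections.

### 4.2. Theoretical results

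**Theorem 2 (Number of sources).** *There is $c_1>0$ such that, uniformly for $d+3\le s\le p^{3/5}$,*
$$K^{\rm proj}(s)\asymp(p/s)^{d+1}\log p,$$
$$K^\star(s)\asymp\begin{cases}(p/s)^{d+1}\log p,& s\le c_1\sqrt p,\\ (p/s)\log p,& s\ge(1+\varepsilon)\sqrt{dp}.\end{cases}$$
*For $c_1\sqrt p\le s\le(1-\varepsilon)\sqrt{dp}$,*
$$(p/s)^{d}\log p\lesssim K^\star(s)\lesssim(p/s)^{d+1}\log p.$$

For $s\le c_1\sqrt p$, the lower bound holds at every parameter value. With too few sources, a different $d$-regular graph has exactly the same marginal models.

The next two theorems describe the two sides of the transition.

**Theorem 3 (Above the threshold).** *Let $S_1,\dots,S_K$ be deterministic panels that cover $V$, with $|S_k|\ge(1+\varepsilon)\sqrt{dp}$ and $K\le\sqrt p\log p$. W.h.p. they identify $G^\star$. Moreover, $\dim\mathcal M_{S_k}(G^\star)=dp/2+|S_k|$, and each generic $\Omega^{(k)}$ is determined up to rescaling the variables outside $S_k$.*

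For example, partition $V$ into panels just above the threshold. Only a fraction $O(p^{-1/2})$ of the pairs are measured together, and w.h.p. every latent projection is complete. Nevertheless all edges are identified. So are the magnitudes of all partial correlations in each source, including those between variables it never measures.

**Theorem 4 (Below the threshold).** *Take $K=O((p/s)^{d+1}\log p)$ random panels, where $d+3\le s\le(1-\varepsilon)\sqrt{dp}$. W.h.p., for every $k$, the model $\mathcal M_{S_k}(G^\star)$ has nonempty interior in $\mathcal M_{S_k}(\pi_{S_k}(G^\star))$. If $s\le c_1\sqrt p$, the two models are equal.*

Thus, below the threshold, any polynomial equation satisfied by the marginal model of a source also holds throughout the graphical model of its projection.

At the threshold, the $\binom s2$ correlations in a panel are about as many as the $dp/2$ edges. That count alone proves neither theorem. To obtain Theorem 3, we add the edges one at a time and show that the marginal model falls only polylogarithmically short of its expected dimension. A few more observed variables remove the shortfall. The graph can then be read from the rank-one matrices in the tangent space, and the different sources supply its vertex labels.

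**Remark 1.** Marginal models are invariant under diagonal rescaling. The identifiability statements therefore also apply to the correlation matrices of Gaussian copula and elliptical models.

## 5. Discussion

Latent projections use the optimal order of sources for panels of size at most $c_1\sqrt p$. Just above $\sqrt{dp}$ they lose a factor of order $p^{d/2}$. This locates the regime in which refining the equivalence class of Keret et al. (2026) is worthwhile.

Several questions remain. We give no efficient algorithm and no sample-size bound, and the required sample size may be very large. The exponent of $K^\star$ is known only to lie between $d$ and $d+1$ in the window below the threshold. Proposition 11 shows that equality constraints alone require exponent $d+1$ there. Finally, our proofs do not cover degrees below six or irregular graphs.

## Appendix A. Proofs

### A.1. Preliminaries

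Fix a graph $H$, a panel $S$ of size $s$, and a generic $\Omega\in\mathbb S_+(H)$ with inverse $\Sigma$. Let $U=\Sigma_{S,V}$, with columns $u_v\in\mathbb V=\mathbb C^S$. All spans are complex. From $\Sigma\Omega=I$,
$$\sum_{j\in N[v]}\Omega_{vj}u_j=\begin{cases}e_v,&v\in S,\\0,&v\notin S.\end{cases}\tag{1}$$

We identify symmetric matrices with quadratic polynomials by writing $xy=(xy^\top+yx^\top)/2$. For subspaces, $WW'$ is the span of all products. The tangent space of the marginal model is
$$T=\{UMU^\top:M\in\mathbb S(H)\}=\operatorname{span}\{u_iu_j:i=j\text{ or }ij\in E(H)\}.$$
By the Jacobian criterion, $\dim T$ equals both $\dim\mathcal M_S(H)$ and the transcendence degree of $\Sigma_{S,S}$ over $\mathbb Q$.

A *rescaling* is a matrix $\Lambda\Omega+\Omega\Lambda$, with $\Lambda$ diagonal and zero on $S$. Rescalings map to zero in $T$. Hence $T$ is the image of the subspace $\mathbb S_0\subseteq\mathbb S(H)$ with zero hidden diagonal, whose dimension is $|E(H)|+s$. The *line* of an edge $e=ij$ is $L_e=\langle u_i,u_j\rangle$.

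We use the following published facts.

*Rank formula* (Sullivant et al., 2010, Theorem 2.15). The rank of $\Sigma_{A,B}$ is the least size of a vertex set meeting every $A$–$B$ path. Given a set $Z$, its *near side* $Y$ consists of the vertices reachable from $S\setminus Z$ in $H-Z$. Its *far side* is $X=V\setminus(Y\cup Z)$.

*Typical graphs* (Bollobás, 1982, 1988; Hoory, Linial and Wigderson, 2006, Theorem 4.16; Wormald, 1999). There are $c_0,\gamma_0>0$ such that w.h.p. $G^\star$ is *typical*, meaning:

- **(T1)** $|\partial A|\ge c_0|A|$ whenever $|A|\le p/2$.
- **(T2)** Any $n\le\gamma_0p$ vertices span at most $(1+\frac1{100d})n$ edges.
- **(T3)** There are at most $\log p$ triangles and no nontrivial automorphisms.

We choose $c_0$ so that (T1) also holds w.h.p. for random cubic graphs. By (T1), deleting $n$ vertices leaves at most $dn/c_0$ vertices in components of size at most $p/2$. By (T2), a set of fewer than $100d$ vertices spans no more edges than it has vertices. In particular, $|N[v]\cap N[v']|\le3$ for $v\ne v'$, and cliques have at most three vertices.

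*Contiguity* (Wormald, 1999, Section 4). Superpose a uniform Hamilton cycle and $d-2$ uniform perfect matchings, all independent. They are edge-disjoint with probability bounded away from zero. Conditionally on this, the same events hold w.h.p. as for a uniform $d$-regular graph. This also holds for $d=3$.

Put $\gamma=\gamma_0/(d+1)$. A *private neighbor* of a set $X$ is a vertex outside $X$ with exactly one neighbor in $X$.

**Lemma 5.** *Let $G$ be typical. For (b)–(d), assume $s\ge\log p$.*

*(a) A set $X$ with $|X|\le\gamma p$ has at least $(d-2.01)|X|$ private neighbors.*

*(b) Any six of the vectors $u_v$ are independent.*

*(c) If $|A|\le3$, $\operatorname{supp}\beta\subseteq N[A]$ and $U\beta=0$, then $\beta=\Omega\xi$ with $\operatorname{supp}\xi\subseteq A\setminus S$.*

*(d) If $M\in\mathbb S(G)$ and $UM=0$, then $M=0$.*

*Proof.* (a) Let $X$ span $e$ edges and send $y$ edges to the non-private vertices of $\partial X$. There are at most $y/2$ such vertices, so (T2) gives $e+y\le(1+\frac1{100d})(|X|+y/2)$. Hence $2e+y\le2.01|X|$. The number of private neighbors is $d|X|-2e-y$.

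For (b) and (c), suppose $U\beta=0$ and $|\operatorname{supp}\beta|\le3(d+1)$. Let $Z$ be a smallest set separating $S$ from $\operatorname{supp}\beta$. Its near side has unbounded size, so (T1) shows that its far side $X$ has bounded size. By (1), the vectors indexed by $X$ lie in the span of those indexed by $Z$. The latter are therefore independent, by the rank formula.

Extend $\xi=\Omega_{X,X}^{-1}\beta_X$ by zero. Then $\beta-\Omega\xi$ is supported on $Z$ and is annihilated by $U$. So $\beta=\Omega\xi$, where $\xi$ has bounded, hidden support. Every private neighbor of $\operatorname{supp}\xi$ lies in $\operatorname{supp}\beta$.

(b) If $\xi$ has one nonzero entry, then $\beta$ has $d+1\ge7$. If $\xi$ has more, then $\beta$ has at least eight, by (a).

(c) Setting the entries of $\xi$ on $A$ to zero keeps $\Omega\xi$ supported on $N[A]$. Suppose the remaining support $X'$ is nonempty. Its set $P$ of private neighbors lies in $N[A]$. The set $X'\cup P\cup A$ has fewer than $100d$ vertices and spans at least $|P|+|P\setminus A|$ edges. Thus $|P|\le|X'|+3$. This contradicts (a) if $|X'|\ge2$, and contradicts $|P|=d$ if $|X'|=1$.

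(d) By (c), column $v$ of $M$ is $\rho_v$ times column $v$ of $\Omega$, with $\rho_v=0$ on $S$. Symmetry makes $\rho$ constant along edges, and $G$ is connected. ∎

### A.2. Proof of Theorem 3

Call $S$ *determining* for $G$ if the following holds for every generic $\Omega\in\mathbb S_+(G)$. Any precision matrix $\Omega'$ on $V$ with at most $|E(G)|$ edges and the same marginal on $S$ satisfies
$$\Omega'_{\sigma(i)\sigma(j)}=\rho_i\rho_j\Omega_{ij},$$
where the permutation $\sigma$ fixes $S$ pointwise and $\rho_i=1$ on $S$.

Put $r=\sqrt p/\log^2p$. Call an edge $e$ *thin* for $S$ if
$$\dim\{M\in\mathbb S_0:UMU^\top\in L_e\mathbb V\}\le r.$$
We derive the theorem from two propositions, which are proved in A.3 and A.4.

**Proposition 6.** *Fix $\eta>0$ and let $s=\lceil(1+\varepsilon)\sqrt{dp}\rceil$. W.h.p. all but a fraction $p^{-1/2+o(1)}$ of the panels of size $s$ have at most $\eta p$ edges that are not thin.*

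**Proposition 7.** *There is $\eta>0$ with the following property. Let $G$ be typical, and let $S_1$ be a panel of size $\Theta(\sqrt p)$ with at most $\eta p$ edges that are not thin. Let $S_2\subseteq V\setminus S_1$ be uniformly random, of a given size $\Theta(\sqrt p)$. Then $S_1\cup S_2$ is determining with probability $1-p^{-\omega(1)}$.*

*Proof of Theorem 3.* Apply Proposition 6 with $\varepsilon/3$, and then Proposition 7. W.h.p. the fraction of non-determining panels of size $s_2=\lceil(1+2\varepsilon/3)\sqrt{dp}\rceil$ is at most $p^{-1/2+o(1)}$.

A superset of a determining panel $S$ with $|S|\ge s_2$ is determining. Indeed, an additional observed vertex $a$ has the same covariance vector with $S$ under $\Omega$ and $\Omega'$. Lemma 5(b) then forces $\sigma(a)=a$ and $\rho_a=1$.

For a family of sets closed under taking subsets, let $P_s$ be its density among $s$-sets. Then $P_s^{1/s}$ is nonincreasing in $s$ (Bollobás and Thomason, 1987). Apply this to the family of subsets of non-determining panels of size at least $s_2$. For every $s\ge(1+\varepsilon)\sqrt{dp}$, the non-determining fraction is at most $p^{-1/2-c}$, with $c>0$. The law of $G^\star$ is invariant under relabeling, so a union bound shows that w.h.p. every $S_k$ is determining.

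Now let $G'$ have at most $dp/2$ edges and reproduce the marginals. Each source gives an isomorphism $\sigma_k:G^\star\to G'$ fixing $S_k$ pointwise. By (T3) these isomorphisms coincide. Since the panels cover $V$, they are the identity. This identifies $G^\star$, and identifies each $\Omega^{(k)}$ up to rescaling.

Finally, the generic fibers of source $k$ are finite unions of orbits under rescaling the hidden variables. They have dimension $p-|S_k|$, which gives the dimension formula. ∎

### A.3. Proof of Proposition 6

We work in the unconditioned superposition model, with the Hamilton cycle relabeled as $\mathbb Z_p$. The panel $S$ is uniformly random, with $\sqrt p\le s=O(\sqrt p)$.

Generate each matching by pairing consecutive vertices in a random ordering. This gives *chords* $(i_t,j_t)$ for $0\le t<m=(d-2)p/2$. Let $G_t$ consist of the cycle and the chords before time $t$. Let $a_t$ be the number of vertices not yet used by the current matching.

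Write $L_i=\langle u_i,u_{i+1}\rangle$, which has dimension two by the rank formula. For a list $A$ of vertices, put
$$T_t(A)=T+\sum_{i\in A}L_i\mathbb V,$$
computed at a generic matrix on $G_t$. Fix $\theta\in(0,1)$, and set $h=\lfloor\theta s\rfloor$ and $\ell_t=p\log^7p/(s+t)$.

**Lemma 8.** *With probability $1-p^{-\omega(1)}$, every $G_t$ has the following properties.*

*(a) A subspace of dimension $w\le h$ contains at most $w\ell_t$ of the vectors $u_v$.*

*(b) If $2n\le h$, any set of at least $n\ell_t$ vertices contains $n$ whose lines $L_i$ span dimension at least $2n(1-2/\log p)$.*

*Proof.* Each of the following three events has probability $1-p^{-\omega(1)}$.

First, every arc of the cycle with at least $(p/s)\log^2p$ vertices meets $S$. This is a union bound.

Second, any $s-h$ of the gaps between consecutive observed vertices have total length at least $cp$. To see this, insert the observed vertices one at a time. Each falls within $c'p/s$ of an earlier one with probability at most $3c'$. Only then does it create gaps that short, and it creates at most two. For small $c'$, Chernoff's bound leaves at most $(s-h)/2$ short gaps.

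Third, let $t\ge s\log^3p$ and $t'=\min(t,\lfloor p/10\rfloor)$. Every partition $V=X\cup Y\cup Z$ with $1\le|Z|=w\le s$ and no $X$–$Y$ edge in $G_t$ satisfies
$$\min(|X|,|Y|)\le w(p/t')\log^2p.$$
The cycle permits at most $(2p)^w$ such partitions. Suppose the smaller side has size $x$. Except with probability $e^{-xt'/8p}$, at least $xt'/2p$ of the first $t'$ chords start there. Each ends in the larger side with conditional probability at least $1/4$. So the partition survives with probability at most $2e^{-xt'/8p}$, and a union bound applies.

Now take $Z$ of size $w\le h$, with far side $X\ne\emptyset$ and near side $Y$. The first event gives $|X|\le w(p/s)\log^2p$. The set $Y\cup Z$ consists of at most $w$ arcs and contains $S$. It therefore contains at least $s-h$ whole gaps, and has size at least $cp$. For $t\ge s\log^3p$, the third event consequently bounds $|X|$. In all cases,
$$|X\cup Z|\le w\kappa_t,\qquad\kappa_t=Cp\log^5p/(s+t).$$
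Together with the rank formula, this proves (a).

For (b), greedily choose $n$ vertices at pairwise cyclic distance at least $\kappa_t\log p$. Let their lines span dimension $w\le2n$, and let $Z$ be a corresponding separator. Each chosen edge $\{i,i+1\}$ lies in a maximal arc of $X\cup Z$. Such an arc has two distinct ends in $Z$, so there are at most $w/2$ of these arcs. Their total size is at most $w\kappa_t$. Hence $n\le w/2+w/\log p$. ∎

We next determine what one chord adds. The *new products* of a pair $(i,j)$ of unused vertices at time $t$ are:

- $u_iu_j$;
- $u_{i+1}u_j$, if $t<p/2$ and $i$ is hidden;
- $u_iu_{j+1}$, if $t<p/2$ and $j$ is hidden.

We claim that
$$\dim T_{t+1}(A)\ge\dim\bigl(T_t(A)+\langle\text{new products of }(i_t,j_t)\rangle\bigr).\tag{2}$$
Add a small $\zeta\ne0$ to the $(i,j)$ and $(j,i)$ entries of $\Omega$. If $t<p/2$ and $i$ is hidden, the perturbed vectors satisfy
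$$\Omega_{i,i-1}u_{i-1}+\Omega_{ii}u_i=-\Omega_{i,i+1}u_{i+1}-\zeta u_j.$$
Squaring shows that $u_{i+1}u_j$ lies in the perturbed tangent space. The same holds for the other new products. Letting $\zeta\to0$ gives (2), by lower semicontinuity of rank.

Write $\bar T=T_t(A)$. A pair *fails* if its new products are dependent modulo $\bar T$. Define
$$W_i=\{z:u_iz\in\bar T\},\qquad W_i'=\{z:u_{i+1}z\in\bar T+u_i\mathbb V\},\qquad\tau_i=\dim W_i+\dim W_i'.$$
Appending $i$ to the list $A$ gives
$$\dim T_t(A,i)=\dim\bar T+2s-\tau_i.\tag{3}$$

**Lemma 9.** *Suppose $G_t$ has the properties in Lemma 8. Assume $\dim\bar T\le\theta h^2/4$ if $t<p/2$, and $\dim\bar T\le h^2/2$ otherwise. Then a set $P$ of unused vertices contains at most $10\ell_t\sum_{i\in P}\tau_i$ failing ordered pairs.*

*Proof.* *Case $t\ge p/2$.* Call $i$ *heavy* if $\dim W_i\ge h$. Suppose that $h$ heavy vertices have independent vectors, and let $\Phi_l$ be the span of the first $l$.

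For the $l$th vertex $i$, the space $u_iW_i$ lies in $\bar T\cap\Phi_l\mathbb V$. Its image in $\operatorname{Sym}^2(\mathbb V/\Phi_{l-1})$ has dimension at least $h-l+1$, while $\Phi_{l-1}\mathbb V$ maps to zero. Summing over $l$ gives $\dim\bar T\ge h(h+1)/2$, a contradiction. By Lemma 8(a), there are at most $h\ell_t$ heavy vertices.

A pair fails exactly when $u_j\in W_i$, or equivalently $u_i\in W_j$. By Lemma 8(a), at most $2\ell_t\sum_P\tau_i$ failing pairs have a member that is not heavy. At most $h\ell_t\cdot\sum_P\tau_i/h$ pairs have two heavy members.

*Case $t<p/2$.* Now call $i$ heavy if $W_i$ or $W_i'$ has dimension at least $h$. Suppose there are at least $h\ell_t$ heavy vertices. Choose $n=\lfloor h/2\rfloor$ of them by Lemma 8(b), and let $\Phi_l$ be the sum of the first $l$ lines. For all but $o(n)$ indices, $\dim\Phi_l=\dim\Phi_{l-1}+2$.

Take such an index, with vertex $i$. Each $z\in W_i'$ gives an element $u_{i+1}z-u_iz'$ of $\bar T\cap\Phi_l\mathbb V$. If $\dim W_i'\ge h$, the images of these elements in $\operatorname{Sym}^2(\mathbb V/(\Phi_{l-1}+\langle u_i\rangle))$ span dimension at least $h-2l+1$. If $\dim W_i\ge h$, the space $u_iW_i$ gives the same bound modulo $\Phi_{l-1}$. Summing gives $\dim\bar T\ge(1/4-o(1))h^2$, a contradiction. So there are fewer than $h\ell_t$ heavy vertices.

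A failing pair has coefficients, not all zero, with
$$\alpha u_iu_j+\alpha'u_{i+1}u_j+\alpha''u_iu_{j+1}\in\bar T.$$
Thus $u_j\in W_i'$, or $u_i\in W_j'$, or $u_j\in W_i$. It follows that at most $2\ell_t\sum_P\tau_i$ failing pairs have no heavy member.

The relation also shows that $L_j$ meets $W_i+W_i'$ nontrivially. If $\tau_i\le h/4$, at most $2\tau_i\ell_t$ vertices $j$ have this property. Indeed, any $2\tau_i$ of their lines span dimension at most $3\tau_i$, so a larger number would contradict Lemma 8(b). If $\tau_i>h/4$, there are at most $4\tau_i\ell_t$ heavy vertices altogether. By symmetry, at most $8\ell_t\sum_P\tau_i$ failing pairs have a heavy member. ∎

*Proof of Proposition 6.* Choose $\theta$ with $\theta^3(1+\varepsilon)^2>1$. Let $\nu_t$ be $2s$ plus the number of new products of the chords before time $t$. Then $\nu_m=s+dp/2$. Define the deficiency
$$D_t(A)=\nu_t+2s|A|-\dim T_t(A).$$
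We have $D_m(A)\ge0$. By (2) and (3),
$$D_{t+1}(A)\le D_t(A)+3\cdot\mathbf 1\{(i_t,j_t)\text{ fails}\},\qquad D_t(A,i)=D_t(A)+\tau_i.$$
Lemma 9 will let us trade the chance of a failure for a small chance of lengthening the list $A$.

Fix a chord index $t_0$. For a set $R$ of indices, let $A_R$ list $i_{t_0}$, $j_{t_0}$ and the vertices $i_t$ with $t\in R$. Put $f_t(R)=\mathbb E D_t(A_R)$.

Call $t$ *ordinary* if $t\ne t_0$ and $a_t\ge\log^{10}p$. Set $\mu_t=60\ell_t/a_t$ for ordinary $t$, and $\mu_t=0$ otherwise. Then $\mu_t\le1$ and $\sum_t\mu_t=O(\log^8p)$.

Let $t$ be ordinary, and let $R\subseteq\{t+1,\dots,m-1\}$ have size at most $\log^9p$. Condition on $S$, the earlier chords and $A_R$. Then $(i_t,j_t)$ is a uniform ordered pair from a set $P$ with $|P|-1\ge a_t/2$. Also $\dim T_t(A_R)\le|E(G_t)|+o(p)$. The dimension hypothesis of Lemma 9 therefore holds, where for $t<p/2$ we use $3p/2\le dp/4$.

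If $G_t$ has the properties in Lemma 8, three times the conditional probability of failure is thus at most $\mu_t$ times the conditional mean of $\tau_{i_t}$. Hence
$$f_{t+1}(R)\le(1-\mu_t)f_t(R)+\mu_tf_t(R\cup\{t\})+p^{-\omega(1)}.\tag{4}$$
If $t$ is not ordinary or $|R|>\log^9p$, the same inequality holds with error term $3$.

Let $\mathbf R$ contain each $t$ independently with probability $\mu_t$. Iterating (4) downward from $t=m-1$ gives
$$f_m(\emptyset)\le\mathbb Ef_0(\mathbf R)+O(\log^{10}p)+3m\,\mathbb P(|\mathbf R|>\log^9p).$$
The last term is $o(1)$ by Chernoff's bound.

It remains to bound $f_0(R)$. Put $n=|R|+2$. On the bare cycle, $L_i=\langle u_a,u_{a'}\rangle$, where $a,a'$ are the consecutive observed vertices enclosing the edge $\{i,i+1\}$. In the basis $(u_a)_{a\in S}$, the space $T$ is spanned by the $2s$ monomials $u_a^2$ and $u_au_{a'}$.

The list is independent of $S$, and the gaps have length $O((p/s)\log^2p)$ with probability $1-p^{-\omega(1)}$. So, except with probability $O(n^2\log^2p/s)$, the $n$ lines use disjoint pairs of basis vectors. In that case $\sum L_i\mathbb V$ is spanned by $2ns-\binom{2n}2$ monomials, at most $6n$ of which lie in $T$. Then $D_0\le\binom{2n}2+6n$. In every case $D_0\le2s(n+1)$. Thus $f_0(R)=O(n^3\log^2p)$, and
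$$\mathbb ED_m(i_{t_0},j_{t_0})=O(\log^{26}p).$$

Suppose the cycle and the matchings are edge-disjoint, so that $\dim\mathbb S_0=\nu_m$. With $W=L_{i_{t_0}}+L_{j_{t_0}}$,
$$\dim\{M\in\mathbb S_0:UMU^\top\in W\mathbb V\}=\nu_m-\dim(T+W\mathbb V)+\dim W\mathbb V\le D_m(i_{t_0},j_{t_0}).$$
The space $W$ contains the lines of the chord and of two cycle edges, and every edge arises in this way. By Markov's inequality, the probability that the graph is edge-disjoint and has more than $\eta p$ non-thin edges is $O(\log^{28}p/\sqrt p)$. Markov's inequality over the graph, followed by contiguity, completes the proof. ∎

### A.4. Proof of Proposition 7

Let $\mathcal C\subseteq\mathbb V$ be the union of the spans $\langle u_v:v\in Q\rangle$ over all cliques $Q$ of $G$. For $M\in\mathbb S(G)$ and $z\in\mathbb V$, put
$$w_v=(\Sigma M\Sigma)_{S,v},\qquad B(M,z)=\{v:w_v\notin\langle u_v,z\rangle\}.$$
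Adding the rescaling $\Lambda\Omega+\Omega\Lambda$ to $M$ adds $\Lambda_{vv}u_v$ to $w_v$, and so leaves $B(M,z)$ unchanged.

**Lemma 10.** *Let $G$ be typical and $s\ge\log p$. Suppose $UMU^\top=z^2$ and $|B(M,z)|\le\gamma p$. Then $M$ is $\beta\beta^\top$ plus a rescaling, where $\beta$ is supported on a clique and $U\beta=z$. In particular, $z\in\mathcal C$.*

*Proof.* Write $F_v=\langle u_j:j\in N[v]\rangle$ and $B=B(M,z)$. For each vertex $a$,
$$\sum_j\Omega_{aj}w_j=\sum_jM_{aj}u_j\in F_a.\tag{5}$$

Suppose $B\ne\emptyset$. By Lemma 5(a), some $v\in B$ is adjacent to four private neighbors of $B$. At most one cycle of length three or four passes through $v$. So three of these neighbors, $a_1,a_2,a_3$, have closed neighborhoods that pairwise meet only in $v$. By Lemma 5(c), the spaces $F_{a_l}$ are independent modulo $u_v$.

Equation (5) gives $w_v=f_l+t_lz$ with $f_l\in F_{a_l}$. Choose $\alpha\ne0$ with $\sum\alpha_l=\sum\alpha_lt_l=0$. Then $\sum\alpha_lf_l=0$, so some $f_l$ lies in $\langle u_v\rangle$. This contradicts $v\in B$.

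Hence $w_v=\lambda_vu_v+\xi_vz$ for all $v$. We may take $\lambda_S=0$ and $\xi_S=z$, with $\xi=0$ if $z=0$. Subtract from $M$ the rescaling given by $\lambda$, and put $\beta=\Omega\xi$. Then
$$UM=z\beta^\top,\qquad U\beta=z.$$
By Lemma 5(d), it suffices to arrange that $Q=\operatorname{supp}\beta$ is a clique. Assume $|Q|\ge2$.

We have $z\in F_v$ for all $v\in Q$. By Lemma 5(c), $F_v\cap F_{v'}$ is spanned by the at most three vectors indexed by $N[v]\cap N[v']$. By Lemma 5(b), a representation of $z$ by at most three vectors is unique. Its support $J$ therefore satisfies $J\subseteq N[v]$ for every $v\in Q$.

If $|J|\ge2$, then $|Q|\le3$. Uniqueness gives $Q=J$, which is then a clique.

If $J=\{j\}$, write $z=\alpha u_j$. Lemma 5(c) gives $\beta-\alpha e_j=\rho\,\Omega e_j$, with $\rho=0$ if $j\in S$. Replacing $\xi_j$ by $\xi_j-\rho$ and $\lambda_j$ by $\lambda_j+\rho\alpha$ makes $\beta=\alpha e_j$. ∎

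*Proof of Proposition 7.* Delete the vertices in triangles and the endpoints of non-thin edges. For small $\eta$, a component $V_0$ of size at least $(1-\gamma)p$ remains. Put $S=S_1\cup S_2$. A superscript $1$ marks objects defined by $S_1$, and restrictions of vectors to $S_1$.

*Step 1: the tangent space.* We show that, with probability $1-p^{-\omega(1)}$, the panel $S$ meets $V_0$ and satisfies:

- **(i)** $\dim T=|E(G)|+|S|$.
- **(ii)** If $e$ is thin for $S_1$, $0\ne x\in L_e$, and $xz,z^2\in T$, then $z\in\mathcal C$.

For thin $e$, let $\mathcal Z_e$ be the sum of the column spaces of the matrices in $T^1\cap L_e^1\mathbb V^1$. These matrices have rank at most four, so $\dim\mathcal Z_e\le4r$. The kernel of $\mathbb S_0^1\to T^1$ has dimension at most $r$.

Consider the pairs $(M,z)$ with $z\in\mathcal Z_e$ and $U^1M(U^1)^\top=z^2$. Up to rescalings, they lie in the image of a quadratic map in at most $5r$ variables. The set $B^1(M,z)$ is determined by which minors of the matrices $[u_v^1\ z\ w_v^1]$ vanish. These minors are $O(p^3)$ polynomials of degree at most three.

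A family of $N$ polynomials of degree at most $\Delta$ in $n$ variables has at most $\binom{N\Delta+n}n$ zero patterns (Rónyai, Babai and Ganapathy, 2001). So only $e^{o(\sqrt p)}$ sets $B^1(M,z)$ arise, over all thin edges. With probability $1-p^{-\omega(1)}$, the set $S_2$ meets $V_0$ and meets every one of these sets that has more than $\gamma p$ vertices. Assume this happens.

If $UMU^\top=0$, then $w_v^1=0$ on $S_2$, so $B^1(M,0)$ misses $S_2$. By Lemma 10, $M$ is a rescaling for $S_1$. Since $w_v^1=\Lambda_{vv}u_v^1$, it is a rescaling for $S$. This proves (i).

For (ii), write $z^2=UMU^\top$. We have $x^1\ne0$, so $z^1\in\mathcal Z_e$. Also $w_v^1=z_vz^1$ on $S_2$. Lemma 10 gives $M=\beta\beta^\top+\Lambda\Omega+\Omega\Lambda$, with $\Lambda$ zero on $S_1$ and $U^1\beta=z^1$. Put $y=U\beta\in\mathcal C$. For $v\in S_2$,
$$\Lambda_{vv}u_v^1=(z_v-y_v)z^1.$$
If $\Lambda$ vanishes on $S_2$, then $z=\pm y$. Otherwise Lemma 5(b) shows that $\Lambda_{vv}\ne0$ for exactly one $v\in S_2$, and that $\beta=\beta_ve_v$. Then $z^2=u_v(\beta_v^2u_v+2\Lambda_{vv}e_v)$, so $z\in\langle u_v\rangle$. This proves (ii).

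Any two generic matrices are conjugate under a field automorphism of $\mathbb C$. Hence (i) and (ii) hold for every generic $\Omega$.

*Step 2: a competing model.* Let $\Omega'$ have the same marginal on $S$, and let its graph $G'$ have at most $|E(G)|$ edges. Discard the components of $G'$ that miss $S$. Primes mark objects of this model.

After scaling the hidden diagonal entries to one, the marginal is a rational function of $|E(G')|+|S|$ numbers. By (i), *every* precision matrix with this marginal therefore has at least $|E(G)|$ edges. For $\Omega'$ equality holds, and these numbers are algebraically independent. After rescaling the hidden variables by further independent numbers, we may assume that $\Omega'$ is generic.

No nonempty hidden set $X$ of $G'$ has $|\partial X|\le2$. Otherwise, marginalizing $X$ would remove at least $|\partial X|\ge1$ edges and add at most $\binom{|\partial X|}2$, leaving too few. So hidden vertices have degree at least three. By the rank formula, any three vectors $u'_v$ are independent.

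Let $z=U'\beta'$, with $\beta'$ supported on an edge of $G'$. A derivation can be prescribed freely on algebraically independent numbers, so there is a derivation $\delta$ of $\mathbb C$ with $\delta\Omega'=-\beta'\beta'^\top$. Put $M=-\delta\Omega\in\mathbb S(G)$. Differentiating the inverses and the equality of the marginals gives
$$UMU^\top=z^2,\qquad\delta u_v=w_v,\qquad\delta u'_{v'}\in\langle z\rangle.\tag{6}$$
By polarization, every line $L'$ of $G'$ satisfies $L'L'\subseteq T$.

*Step 3: matching the vertices.* Call $v$ *matched* if $u_v$ is proportional to some $u'_{v'}$. This $v'$ is unique. Observed vertices are matched to themselves.

**Claim.** Let $v$ be matched and lie in no triangle. Suppose that every line of $G'$ that meets some $L_{vj}$ nontrivially is contained in $\mathcal C$. Then every neighbor of $v$ is matched.

A line contained in $\mathcal C$ lies in the span of a single clique. By Lemma 5(b), each line of $G'$ at $v'$ therefore equals some $L_{vj}$. Distinct neighbors $j'$ of $v'$ give distinct $j$, and $u'_{j'}$ has a nonzero coefficient on $u_j$.

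Substitute these expressions into equation (1) at $v'$. By Lemma 5(c), the result is a nonzero multiple of equation (1) at $v$. So every neighbor $j$ of $v$ has some $u'_{j'}\in L_{vj}$ that is not proportional to $u_v$.

Suppose $u'_{j'}$ is not proportional to $u_j$ either. Then $j'$ is hidden, and the only clique span containing $u'_{j'}$ is $L_{vj}$. Every line of $G'$ at $j'$ must equal $L_{vj}$, which puts three vectors $u'$ on one line. This contradiction proves the claim.

By (ii), the claim applies to every matched vertex of $V_0$. Since $V_0$ is connected and meets $S$, all of $V_0$ is matched.

At a matched vertex, (6) gives $w_v\in\langle u_v,z\rangle$. Thus $|B(M,z)|\le\gamma p$ for every pair in (6). By Lemma 10, *all* lines of $G'$ lie in $\mathcal C$.

If unmatched vertices remain, one of them has four matched neighbors, by Lemma 5(a). By (T2), at most two of these lie in triangles. The claim gives a contradiction.

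All $p$ vertices are therefore matched, and the matching is a bijection $\sigma$. Since the lines of $G'$ lie in $\mathcal C$, each edge of $G'$ is the image of an edge of $G$. The edge counts agree, so $\sigma$ is an isomorphism. Relabel and rescale so that $U'=U$. Then (1) gives $U(\Omega'-\Omega)=0$, and Lemma 5(d) gives $\Omega'=\Omega$. ∎

### A.5. Proofs of Theorems 2 and 4

Put $q=s/p$, and take $K=O(q^{-(d+1)}\log p)$ random panels with $d+3\le s\le p^{3/5}$. Let $G$ come from the superposition model, conditioned to be edge-disjoint. We may assume that $G$ is typical, and that the cycle together with the first matching satisfies (T1).

Group the chords of the last matching into consecutive pairs. For a pair $ij,i'j'$, we may *delete* both chords or *switch* them to $ij',i'j$. Discard pairs whose switch would repeat an edge; their expected number is $O(1)$. Let $G^+$ be $G$ with all the replacement edges added. Its maximum degree is at most $d+1$.

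Put $b=1+1/c_0$ and $r_0=2db$. The *ball* of a pair consists of the vertices within $G^+$-distance $r_0$ of its four endpoints. The pair is *$g$-light* if every panel has fewer than $g$ vertices in its ball. A graph $H$ is *admissible* if it is one of the following:

- $G$ itself;
- $G$ with a $(d+1)$-light pair switched;
- $G$ with a $d$-light pair deleted.

For a panel $S$, let $I=\{v:N_G[v]\subseteq S\}$ and $S'=S\setminus I$. By lightness, $I$ and the neighborhoods of its members are the same in every admissible graph.

**Proposition 11.** *W.h.p. the following hold for all $K$ panels $S$ and all admissible $H$.*

*(a) We have $|I|\le1$, and $\pi_S(H)$ is the complete graph on $S'$ together with the edges of $G$ at $I$.*

*(b) If $s\le(1-\varepsilon)\sqrt{dp}$, then $\mathcal M_S(H)$ has nonempty interior in $\mathcal M_S(\pi_S(G))$.*

*(c) If $s\le c_1\sqrt p$, these two models are equal.*

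Theorem 4 is the case $H=G$, by contiguity.

*Proof of Theorem 2.* For the lower bounds, choose $cp$ pairs with disjoint balls. Let $g\in\{d,d+1\}$. If $K\le c'q^{-g}\log p$ with $c'$ small, each pair is $g$-light with probability at least $(1-Cq^g)^K\ge p^{-1/2}$. Sampling without replacement is negatively associated (Joag-Dev and Proschan, 1983), so these events are pairwise negatively correlated. By Chebyshev's inequality, w.h.p. a $g$-light pair exists.

For $g=d+1$, the switched graph has the same projections as $G$. If $s\le c_1\sqrt p$, it also has the same marginal models.

For $g=d$ and $s\le(1-\varepsilon)\sqrt{dp}$, use the graph $H$ with the pair deleted. The preimage in $\mathbb S_+(G)$ of the interior in (b) is nonempty and open, so it contains generic matrices. The panels therefore do not identify $G$.

Finally, if $K\le\frac12q^{-1}\log p$, Chebyshev's inequality shows that w.h.p. two vertices lie in no panel. Exchanging their labels preserves all marginal models and, by (T3), changes the graph.

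For the upper bounds, first let $K=\lceil Cq^{-(d+1)}\log p\rceil$ with $C$ large. W.h.p. every set of $d+1$ vertices lies in some panel. Let $G'$ have at most $dp/2$ edges and reproduce either the projections or generic marginals. By the rank formula, a generic marginal precision matrix has support exactly $\pi_S(G)$. So in both cases $\pi_S(G)\subseteq\pi_S(G')$ for every panel.

Suppose $v$ has degree at most $d$ in $G'$, and choose a panel containing $N_{G'}[v]$. Then $v$ has degree at most $d$ in $\pi_S(G)$. Since $s\ge d+3$, part (a) forces $v\in I$ and $N_{G'}[v]=N_G[v]$. Thus $G'$ has minimum degree at least $d$. It is therefore $d$-regular, and equals $G$.

If $s\ge(1+\varepsilon)\sqrt{dp}$, then $\lceil2q^{-1}\log p\rceil\le\sqrt p\log p$ random panels cover $V$ w.h.p., and Theorem 3 applies. ∎

Part (c) of Proposition 11 uses the following form of an argument of Robertson and Seymour (1995).

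**Lemma 12.** *Let $S$ be a set of $s$ vertices of a graph $H$. Let $B_1,\dots,B_n$ be disjoint nonempty vertex sets with $n\ge2s$, and call $B_i$ remote if it misses $S$. Suppose that:*

*(i) each remote set is connected and adjacent to every other $B_j$;*

*(ii) each component of a non-remote set meets $S$;*

*(iii) no set of fewer than $s$ vertices outside a remote set separates it from $S$.*

*Then there are disjoint, connected, pairwise adjacent sets $\Gamma_a\ni a$, for $a\in S$.*

*Proof.* We use induction on the number of vertices. Suppose a set $Z\ne S$ of $s$ vertices, outside a remote $B_i$, separates it from $S$. Let $X$ be the component of $H-Z$ containing $B_i$. The traces of the $B_j$ on $X\cup Z$ are nonempty. A component of a trace that misses $Z$ must be a whole remote set. So the hypotheses hold in the smaller graph $H[X\cup Z]$, with roots $Z$. By (iii) and Menger's theorem, $H-X$ has $s$ disjoint paths from $S$ to $Z$. Attach these to the sets given by induction.

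If there is no such $Z$, contract an edge that has an end outside $S$ and does not join two different sets $B_j$. Conditions (i) and (ii) persist. A violation of (iii) would lift to a set $Z$ of the excluded kind, so induction applies.

If there is no such edge, the remote sets are single vertices forming a clique of size at least $s$. All other vertices outside $S$ are isolated. By (iii) and König's theorem, $S$ can be matched into the clique. The matched pairs are the required sets. ∎

*Proof of Proposition 11.* The graph $G^+$ has at most $p(e(d+1))^{n}$ connected sets of size $n$. So, except with probability
$$K\sum_{n\ge2d-2}p(Cq)^n=O(pq^{d-3}\log p)=o(1),$$
no connected set $Q$ of $G^+$ contains $n\ge\max(2d-2,|Q|/b)$ vertices of one panel. This rules out two intersecting closed neighborhoods inside a panel. Two disjoint ones occur with probability at most $Kp^2q^{2d+2}=o(1)$. Hence $|I|\le1$.

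Let $H_0$ consist of the cycle, the first matching, and the edges of $H$ with an endpoint within $H$-distance $r_0$ of $S$. We claim:

**(L)** In $H_0$, fewer than $|S'|$ vertices cannot separate $S'$ from a set of more than $bs$ vertices.

Suppose $Z$ does so. By (T1), its near side $Y$, taken relative to $S'$, has fewer than $p/2$ vertices. Some component $Q$ of $H_0[Y\cup Z]$ has $n=|Q\cap S'|>|Q\cap Z|$. The set $Y_0=Q\cap Y$ is nonempty, and its boundary lies in $Q\cap Z$. By (T1), $|Q|\le bn$. Therefore $n\le2d-3$ and $|Q|\le r_0$. It follows that $H_0$ and $H$ have the same edges at $Y_0$, so $|\partial_HY_0|<n$.

If $Y_0=\{v\}$, then $N_H[v]\subseteq Q\subseteq S'$, contrary to the definition of $S'$. So $|Y_0|\ge2$, and there are two cases.

- Suppose $Y_0$ contains no endpoint of an altered edge. Then $|\partial_HY_0|\ge2d-3$. This follows from $|N[v]\cap N[v']|\le3$ when $|Y_0|=2$, and from Lemma 5(a) otherwise.
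- Suppose it contains such an endpoint. Lightness gives $n\le d$. Since only two edges were removed, Lemma 5(a) gives $|\partial_HY_0|\ge2d-6\ge d$.

Both cases contradict $|\partial_HY_0|<n$, which proves (L).

(a) The graph $H-S$ has a component with more than $p/2$ vertices. Each $a\in S'$ has a neighbor in it, since otherwise $S'\setminus\{a\}$ would violate (L). This gives the stated projection.

The argument so far uses only a union bound over panels. It also shows that the projections in the example after Theorem 3 are complete, because there $Kpq^{d+1}=o(1)$ and so $I=\emptyset$.

(b) There are only polynomially many choices of a panel, a pair and an operation. Fix one, and work in the unconditioned model. It suffices to show that $|I|\le1$ and (L) imply full dimension, except with probability $p^{-\omega(1)}$.

If $s\ge\sqrt p$, apply Lemma 9 with $A$ empty to the first matching. While its hypotheses hold and $a_t\ge p/\log p$, the conditional failure probabilities are $O(\ell_ts/a_t)$. These bounds sum to $o(p)$. Chernoff's bound and (2) give
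$$\dim\mathcal M_S(H_0)\ge\min(3p/2-o(p),\ \theta h^2/4).\tag{7}$$

Now expose the chosen pair and $H_0$. Each of the remaining $d-3$ matchings is uniform on its $p-O(s)$ unused vertices. Add their chords one at a time, stopping each matching when $\zeta p$ vertices remain, for a small constant $\zeta>0$.

At each step let $W=\langle u_j:j\notin I\rangle$. By (L) and the rank formula, $\dim W=|S'|$, and any more than $bs$ of these vectors span $W$. Suppose $WW\not\subseteq T$. Then at most $bs$ vertices $i\notin I$ have $u_iW\subseteq T$. For any other $i$, at most $bs$ vertices $j\notin I$ have $u_iu_j\in T$. So the next chord increases the dimension with probability $1-O(s/p)$.

If $WW\subseteq T$ never occurs, then, except with probability $p^{-\omega(1)}$, the dimension grows by at least $(1-\zeta)(d-3)p/2-o(p)$. For $s\le\sqrt p$, this exceeds $\binom{s+1}2$, which is impossible. For larger $s$, its sum with (7) exceeds $\binom{s+1}2$ when $\zeta$ and $1-\theta$ are small. Here we use $s^2\le(1-\varepsilon)dp$ and $(d-3)/2\ge d/4$.

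So $WW\subseteq T$ at some step. If $I=\emptyset$, then $\dim T=\binom{s+1}2$. If $I=\{v\}$, the products $u_vu_j$ with $j\in N[v]$ add $d+1$ dimensions to $WW$, giving $\binom s2+d+1$. In both cases this is $\dim\mathcal M_S(\pi_S(G))$. A semialgebraic subset of full dimension has nonempty interior.

(c) W.h.p. $G$ has a complete minor on at least $c\sqrt p$ vertices (Fountoulakis, Kühn and Osthus, 2009). Discard the at most five branch sets that meet $I$ or an altered edge. For small $c_1$, at least $4s$ remain.

Suppose that fewer than $|S'|$ vertices outside a remote branch set separate it from $S'$. All branch sets avoiding the separator then lie on the far side. They span order $p$ edges, and hence contain order $p$ vertices, contrary to (L). So Lemma 12 applies in $H-I$ with roots $S'$. Set $\Gamma_v=\{v\}$ for $v\in I$.

Given $\Theta\in\mathbb S_+(\pi_S(G))$, define a matrix supported on $H$ as follows. Place $\Theta_{aa}$ at $a$. For each edge $aa'$ of the projection, place $\Theta_{aa'}$ on one edge between $\Gamma_a$ and $\Gamma_{a'}$. Add $1/t$ times the Laplacian of each $H[\Gamma_a]$. Make all vertices outside these sets independent.

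Use the coordinates $x_a$ for $a\in S$ and $x_v-x_a$ for $v\in\Gamma_a\setminus\{a\}$. The marginal precision matrix is then
$$\Theta-tB(L+tD)^{-1}B^\top,$$
where $L\succ0$ is fixed and $B,D$ are linear in $\Theta$. This expression is smooth in $(\Theta,t)$ and is the identity map at $t=0$. By the implicit function theorem, it attains any given member of $\mathbb S_+(\pi_S(G))$ for small $t>0$. The full matrix is then positive definite. ∎

### A.6. Proof of Proposition 1

The losses are nonnegative, and $n_k\ell_k(\Sigma_k)=O_P(1)$. Since $\lambda\to\infty$, every graph with more edges than $G^\star$ is rejected with probability tending to one.

For any other $G\ne G^\star$, some $k$ has $\Sigma_k\notin\mathcal M_{S_k}(G)$. This model is semialgebraic over $\mathbb Q$, of dimension at most $|E(G^\star)|+|S_k|$. The points added by taking its closure form a semialgebraic set over $\mathbb Q$ of smaller dimension. That set cannot contain $\Sigma_k$, whose transcendence degree is $|E(G^\star)|+|S_k|$.

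So $\Sigma_k$ is at positive distance from $\mathcal M_{S_k}(G)$. With probability tending to one, the loss of $G$ is then at least $cn_k$ for some $c>0$. This dominates the penalty. There are finitely many graphs, so the result follows. ∎
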